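# Computing two robust estimators of scale in place, and updating $Q_n$ in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give deterministic algorithms that compute the scale estimators $S_n$ and $Q_n$ in $O(n\log n)$ time with $O(1)$ storage besides the data, provided that observations may be interchanged in their array. On sorted data they take $O(n)$ time. We also show that, after a set-up using $O(n^{1+\eta})$ time and storage, the exact value of $Q_n$ can be updated deterministically in worst-case time $O(n^{1-c\eta})$ whenever an observation is replaced. Here $0<\eta\le 1/2$ is fixed and $c>0$ is a small absolute constant. Additions, subtractions and comparisons of reals are counted at unit cost.

## 1. INTRODUCTION

The estimators $S_n$ and $Q_n$ of Rousseeuw and Croux (1993) combine a 50% breakdown point with a higher gaussian efficiency than the median absolute deviation. Put $h=\lfloor n/2\rfloor+1$ for $n\ge2$, and let the subscript $(k)$ denote the $k$-th smallest value. Omitting the consistency and correction factors, which depend only on $n$, we have

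$$S_n=\{r_1,\dots,r_n\}_{(\lfloor (n+1)/2\rfloor)}\quad\text{with}\quad r_i=\{|x_i-x_j|;\ 1\le j\le n\}_{(h)}, \tag{1}$$

$$Q_n=\{|x_i-x_j|;\ i<j\}_{(k)}\quad\text{with}\quad k=\tbinom h2. \tag{2}$$

Croux and Rousseeuw (1992) computed both deterministically in $O(n\log n)$ time and $O(n)$ storage. On sorted data, the matrix selection methods of Frederickson and Johnson (1984) and Mirzaian and Arjomandi (1985) yield $Q_n$ in $O(n)$ time, again with linear storage. For moving windows, Nunkesser et al. (2009) gave an update that is fast for a constant signal with stationary noise, and Cafaro et al. (2021) obtained $O(n)$ time per update in the worst case. The recent method of Nunkesser (2026) is faster in experiments, but takes $O(n\log n)$ time in the worst case. We know of no earlier exact update with a sublinear worst-case bound.

This paper improves both the storage and the update time. Sections 2 and 3 reduce the working storage of both estimators from $O(n)$ to $O(1)$, with only linear time spent after sorting. Section 4 updates $Q_n$ in $O(n^{1-\varepsilon})$ time for some $\varepsilon>0$, on arbitrary real data, using slightly more than linear storage and set-up time. That result rests on a matrix product data structure of Alman and Vassilevska Williams (2026). Section 5 shows that $O(n\log n)$ time is optimal on unsorted data for algebraic computation trees.

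We charge unit time for adding, subtracting or comparing reals, and for the usual operations on integers of $O(\log n)$ bits. A *variable* holds one such real or integer. An algorithm works *in place* if it uses $O(1)$ variables and changes the data array only by interchanging entries. All algorithms are deterministic, and ties in the data are allowed.

## 2. THE ESTIMATOR $S_n$

**Theorem 1.** *On a sorted array, $S_n$ can be computed in place in $O(n)$ time, leaving the array sorted. On an arbitrary array it can be computed in place in $O(n\log n)$ time.*

The second statement follows from the first by heapsort, so let $y_1\le\dots\le y_n$ be the sorted sample. We begin with two tools that will also serve for $Q_n$.

**Storing bits in the sample:** The order of two distinct values can record a bit (Munro 1986). The obstacle is a shortage of distinct values, but for our estimators that case is trivial.

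**Proposition 1.** *In $O(n)$ time and in place, we can either establish that $S_n=Q_n=0$ or obtain a memory of $\lfloor n/2\rfloor$ bits. Reading or writing a bit takes $O(1)$ time, and so does reading any $y_i$.*

*Proof.* Suppose that $y_i=y_{i+h-1}$ for some $i$. Then $h\ge\lfloor (n+1)/2\rfloor$ of the numbers in (1) vanish, as do $\binom h2$ of the distances in (2). Both estimators are then zero.

Otherwise, pair the positions $i$ and $i+h-1$ for $1\le i\le h-1$. Each pair holds two distinct values, and we let it represent 1 when they are interchanged. The minimum of the pair is always $y_i$ and its maximum is $y_{i+h-1}$. For odd $n$ the last position is untouched. ∎

Resetting all bits restores the sorted array in $O(n)$ time.

**Selection along a walk:** This memory is too small for a list of $n$ indices. It can, however, describe a list in which successive indices are close on average.

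A *walk of size $V$* is a sequence of at most $V$ distinct points of $\{1,\dots,V\}^2$ whose successive $\ell_1$-distances sum to at most $V$. Each point has a key that can be evaluated in $O(1)$ time, and ties between keys are broken by the lexicographic order of the points. A *generator* is a restartable procedure with $O(1)$ variables that produces the points one at a time, in $O(V)$ time altogether.

**Proposition 2.** *Fix $C$. Given a generator for a walk of size $V\le Cn$ and the memory of Proposition 1, the point of any prescribed rank can be found in $O(V)$ time with $O(1)$ variables.*

Elmasry et al. (2014) select from a read-only array in linear time with a linear number of bits. We need a different representation, because our keys are generated sequentially and our memory is accessed one bit at a time.

*Proof.* We run the algorithm of Blum et al. (1973). A list of $m<25$ points is handled directly. For a longer list, form the medians of $\lfloor m/5\rfloor$ consecutive groups of five, and find their low median recursively. Count the points below this pivot. Unless the pivot is the answer, recur on the points lying strictly on the appropriate side of it. The two recursive lists have lengths at most $m/5$ and
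$$m-\tfrac32\lfloor m/5\rfloor\le 3m/4.$$
Both are subsequences of the original walk, so by the triangle inequality they are walks of size $V$.

Store a list by its first point and its successive differences. Write each integer $z$ in a self-delimiting code of $O(\log(2+|z|))$ bits (Elias 1975). There are $2m$ integers, with absolute values summing to at most $3V$. Since $\log(2+|z|)=O((1+|z|)^{1/20})$, concavity bounds the code length by $O(W(m))$, where
$$W(m)=m^{\theta}V^{1-\theta},\qquad \theta=19/20.$$

Keep the lists of the unfinished calls on a stack in the bit memory, along with their local variables. These variables take $O(\log V)=O(W(m))$ bits per call. Apart from recursion, a call makes a bounded number of sequential passes and so takes $O(W(m))$ time. As
$$(1/5)^\theta+(3/4)^\theta<0.98,$$
the time including recursion is also $O(W(m))$. The lengths on the stack decrease geometrically, so the stack occupies at most $c_1W(m)$ bits for an absolute constant $c_1$.

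It remains to fit the stack into $\lfloor n/2\rfloor$ bits. Choose a constant $t$ with $c_1(3/4)^{\theta t}C\le 1/4$. At recursion depths below $t$, represent the lists by generators. A generator for a list yields generators for its two recursive lists, at the cost of $O(1)$ more variables and $O(V)$ more time per pass: one buffers five points, and the other filters by the pivot.

A call at depth $t$ writes down its list and continues as above. It needs at most $c_1(3/4)^{\theta t}V\le n/4$ bits. There are fewer than $2^{t+1}$ calls at depths up to $t$, and each takes $O(V)$ time. ∎

**The algorithm:** We can now prove Theorem 1. Index the numbers $r_i$ according to the sorted sample. An interval contains at least $h$ observations exactly when it contains $h$ consecutive ones, so
$$r_i=\min_{1\le \ell\le n-h+1}\max(y_i-y_\ell,\ y_{\ell+h-1}-y_i). \tag{3}$$
Let $\ell(i)$ be the first $\ell$ with $y_{\ell+h-1}-y_i\ge y_i-y_\ell$, or $n-h+1$ if there is none. The first argument of the maximum in (3) is nonincreasing in $\ell$ and the second is nondecreasing. The minimum is therefore attained at $\ell(i)$ or at $\ell(i)-1$, and $r_i$ can be evaluated from the point $(i,\ell(i))$ in $O(1)$ time.

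As usual for nearest neighbours on a line, $\ell(i)$ is nondecreasing in $i$. Hence the points $(i,\ell(i))$ form a walk of size $2n$, generated by advancing two pointers. Propositions 1 and 2 give the key of rank $\lfloor (n+1)/2\rfloor$ in $O(n)$ time. ∎

## 3. THE ESTIMATOR $Q_n$

**Theorem 2.** *On a sorted array, $Q_n$ can be computed in place in $O(n)$ time, leaving the array sorted. On an arbitrary array it can be computed in place in $O(n\log n)$ time.*

Again we may assume that the sample is sorted and that the bit memory is available. As in Croux and Rousseeuw (1992), $Q_n$ is the entry of rank
$$K=\tbinom h2+n(n+1)/2 \tag{4}$$
in the matrix $Z=(y_i-y_{n+1-j})_{1\le i,j\le n}$. In this section we break ties by the lexicographic order of $(i,j)$, which makes all rows and columns strictly increasing.

We follow the successive refinement of Frederickson and Johnson (1984) and Mirzaian and Arjomandi (1985). The point to be shown is that the candidates at each stage form a short walk, so that they need not be stored in an array.

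**Bracketing the answer:** For $s$ a power of two, let $Z_s$ consist of the entries whose row and column numbers are multiples of $s$. It has order $n_s=\lfloor n/s\rfloor$. Let $F_s(e)$ count its entries not exceeding $e$. Then
$$4F_{2s}(e)\le F_s(e)\le 4F_{2s}(e)+2n_s. \tag{5}$$
Indeed, the entries counted by $F_s(e)$ form a staircase. Delete the last cell of each row of odd length, and then the last cell of each column of odd length. This removes at most $2n_s$ cells and leaves one $2\times2$ block for each entry counted by $F_{2s}(e)$.

Define
$$u_s=\lfloor (K-3ns)/s^2\rfloor,\qquad v_s=\lceil K/s^2\rceil,$$
and let $L_s$ and $H_s$ be the entries of $Z_s$ with these ranks. We put $L_s=-\infty$ if $u_s\le0$, and $H_s=+\infty$ if $v_s>n_s^2$. Since $1\le K\le n^2$, we always have $u_s\le n_s^2$ and $v_s\ge1$. Both brackets are infinite for $s>n$, and $H_1$ is the required entry.

**Proposition 3.** *Let $s\le n$, and call an entry $e$ of $Z_s$ a candidate if $L_{2s}<e\le H_{2s}$. Each of $L_s$ and $H_s$ is a candidate if it is finite. Listed row by row in the coordinates of $Z_s$, the candidates form a walk of size $\lceil 34n/s\rceil$ that has a generator.*

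*Proof.* If $L_{2s}$ is finite, then (5) gives
$$F_s(L_{2s})\le 4u_{2s}+2n_s\le K/s^2-4n/s<u_s\le v_s.$$
If $H_{2s}$ is finite, then $F_s(H_{2s})\ge4v_{2s}\ge v_s\ge u_s$. This proves the first assertion.

Whether or not the brackets are finite, we have $F_s(L_{2s})\ge4u_{2s}$ and $F_s(H_{2s})\le4v_{2s}+2n_s$. The number $m$ of candidates therefore satisfies
$$m\le4(v_{2s}-u_{2s})+2n_s\le 8n/s+8\le16n/s.$$

The candidates in row $i$ occupy the columns $\lambda_i<j\le\mu_i$, where $\lambda_i$ and $\mu_i$ are nonincreasing in $i$. Two pointers thus generate them in $O(n/s)$ time. The row coordinate moves by at most $n_s$ in total, and the moves within rows sum to at most $m$. From a nonempty row $i$ to the next nonempty row $i'$, the column moves by
$$\mu_i-\lambda_{i'}-1=(\mu_i-\lambda_i-1)+(\lambda_i-\lambda_{i'}).$$
These moves sum to at most $m+n_s$. The whole length is at most $2m+2n_s\le34n/s$. ∎

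**The algorithm:** Start with the largest power of two $s\le n$ and with infinite brackets. Compute $F_s(L_{2s})$ by a pointer scan. Apply Proposition 2 to the candidates, with ranks $u_s-F_s(L_{2s})$ and $v_s-F_s(L_{2s})$, skipping a selection if its outcome is infinite by definition. This gives $L_s$ and $H_s$. Halve $s$ and repeat until $H_1$ is found.

Only two entries are carried from one stage to the next, and the time is $\sum_s O(n/s)=O(n)$. This proves Theorem 2. ∎

**Remark:** Integers of $O(\log n)$ bits can be sorted in linear time with $O(1)$ extra words if the array may be overwritten (Franceschini et al. 2007). For such data both estimators therefore take $O(n)$ time and $O(1)$ extra words, even from unsorted input.

## 4. UPDATING THE ESTIMATOR $Q_n$

An *update* replaces any one observation by any real number. Moving a window by one step is a special case.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every fixed $0<\eta\le1/2$, a sample of $n$ reals can be preprocessed in $O(n^{1+\eta})$ time so that the exact value of $Q_n$ is returned after each update in worst-case time $O(n^{1-c\eta})$. The structure is deterministic and occupies $O(n^{1+\eta})$ storage.*

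Each update moves the rank of a fixed number among the distances by only $O(n)$, a fact also used by Nunkesser (2026). During many consecutive updates, the answer thus stays in a narrow band of an old matrix of differences. We will prepare this band in less time than it takes to list its entries, and then search it without visiting every row.

**Two known results:** The first is Theorem 3 of Alman and Vassilevska Williams (2026), in its general form with their parameters $\varepsilon=1/10$ and $q=1/30$.

**Proposition 4.** *There is a constant $\gamma>0$ such that the following holds for $D\le T^{1/10}$. A $T\times D$ and a $D\times T$ integer matrix, with entries of absolute value $T^{O(1)}$, can be preprocessed deterministically in $O(T^2/D^\gamma)$ time. Any entry of their product can then be computed in $O(D^{1/30})$ time.*

We may assume that $\gamma\le1/30$, and we put $\beta=5\gamma\le1/6$. The second result is the weighted median search of Johnson and Mizoguchi (1978), in the form that we need.

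**Proposition 5.** *Consider $\ell$ sorted lists, in which the entry at any position can be fetched in time $\tau\ge1$. Let $M\ge2$ bound both $\ell$ and the total length. Suppose that we can test in time $\pi$ whether $r\ge q$, for an unknown number $q$. Then the largest entry below $q$ and the smallest entry not below $q$ can be found in time $O((\ell\tau\log M+\pi)\log M)$.*

If such an entry does not exist, we return $-\infty$ or $+\infty$, respectively.

*Proof.* Keep an interval of undecided entries in each list. Test the weighted median $r$ of their middle entries, with the interval lengths as weights. By binary search, discard all entries $\le r$ if $r<q$, and all entries $\ge r$ otherwise. Each round discards at least a quarter of the undecided entries. The answers are the last values tested on either side of $q$. ∎

In particular, an entry of prescribed rank in the union of the lists can be found in $O(\ell\tau\log^2M)$ time, since the test can be made by counting.

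**Selection inside a box:** Let $d\ge2$ and $T=d^{150}$. Divide two sorted arrays $a$ and $b$ of length $T$ into blocks of $d$ consecutive elements. A *box* is the $d\times d$ matrix of sums $a_i+b_j$ formed by one block of each array.

**Proposition 6.** *After $O(T^2d^{-\beta})$ preprocessing time, the $t$-th smallest entry of any box can be found in $O(d^{1-\beta}\log^3d)$ time, for any $t$.*

The ingredients come from work on the 3SUM problem. Comparing sums through differences is due to Fredman (1976), and was applied to boxes by Grønlund and Pettie (2018). Chan, Vassilevska Williams and Xu (2022) reduced searches in boxes to counting problems, and the division into classes below follows Matoušek (1991). Choosing a pivot by squared deviations of ranks is the device used by Chan et al. (2026) to derandomize real 3SUM. We arrange these ideas so that the queries need not be known in advance.

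*Proof.* Replace $a_i$ by $(a_i,i,0)$ and $b_j$ by $(b_j,0,j)$, adding componentwise and comparing lexicographically. All sums are then distinct. Write $i'\sim i$ for indices in the same block, and let $\rho(i,j)$ be the rank of the cell $(i,j)$ in its box.

*Step 1: classes of differences.* Sort together the $2Td$ differences $a_{i'}-a_i$ with $i'\sim i$ and $b_j-b_{j'}$ with $j'\sim j$. In case of ties, put the differences from $a$ first. Cut the resulting list into $g=d^5$ consecutive classes of equal size. Denote the class numbers of these two kinds of differences by $\alpha(i',i)$ and $\lambda(j,j')$.

Call a box *bad* if some class contains a difference from each of its two blocks. One class makes at most $(Td/g)^2$ boxes bad, so there are at most $T^2/d^3$ bad boxes. We list them, mark them in a table, and sort each of them. This takes $O(T^2d^{-1}\log d)$ time and settles all queries on bad boxes.

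In any other box,
$$a_{i'}+b_{j'}\le a_i+b_j\iff a_{i'}-a_i\le b_j-b_{j'}\iff\alpha(i',i)<\lambda(j,j'). \tag{6}$$
Define
$$A(i,z)=\#\{i'\sim i;\ \alpha(i',i)=z\},\qquad B(j,z)=\#\{j'\sim j;\ \lambda(j,j')>z\}.$$
Then (6) gives
$$\rho(i,j)=\sum_{z=1}^gA(i,z)B(j,z). \tag{7}$$

*Step 2: moments of ranks.* Split each block of $a$ into $G=\lceil d^\beta\rceil$ groups of at most $\lceil d/G\rceil$ rows. For $p=0,1,2$, let $M_{w,p}(i,j)$ be the sum of $\rho(i',j')^p$ over those cells in the box of $(i,j)$ that lie in group $w$ and do not exceed $(i,j)$. For a box that is not bad, (6) and (7) show that $M_{w,p}(i,j)$ equals
$$\sum_{z_0,\dots,z_p=1}^g\Bigg(\sum_{\substack{i'\sim i,\ i'\text{ in group }w\\ \alpha(i',i)=z_0}}\ \prod_{u=1}^pA(i',z_u)\Bigg)\Bigg(\sum_{\substack{j'\sim j\\ \lambda(j,j')>z_0}}\ \prod_{u=1}^pB(j',z_u)\Bigg). \tag{8}$$

The first factor does not involve $j$, and the second does not involve $i$. For fixed $w$ and $p$, (8) is therefore entry $(i,j)$ of a product of two integer matrices whose entries are at most $d^3$. After padding with zeros, the inner dimension is $D=g^3=T^{1/10}$.

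All $3G$ pairs of matrices can be written down in $O(GTd^{16})$ time. Proposition 4 preprocesses them in $O(GT^2d^{-3\beta})$ time. The total preprocessing time is thus $O(T^2d^{-\beta})$, and any $M_{w,p}(i,j)$ is now available in $O(d^{1/2})$ time.

*Step 3: answering a query.* The ranks $1$ and $d^2$ belong to corners of the box. For other $t$, maintain two cells $e^-$ and $e^+$ with known ranks $\rho^-<t<\rho^+$, starting with these corners. Call the $m=\rho^+-\rho^--1$ cells strictly between them *live*, and put $\mu=(\rho^-+\rho^+)/2$.

The ranks of the live cells are consecutive integers, so their mean of $(\rho-\mu)^2$ is $(m^2-1)/12$. We can compute the corresponding mean in each group. Indeed, the sum of $\rho^p$ over the live cells of group $w$ is $M_{w,p}(e^+)-M_{w,p}(e^-)$, less $(\rho^+)^p$ if $e^+$ lies in that group. Choose a group containing live cells whose mean is at most $m^2/12$.

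The live cells of this group form at most $\lceil d/G\rceil$ sorted row segments, which we locate by binary search. Proposition 5 finds their low median $e$ in $O(d^{1-\beta}\log^2d)$ time. At least half of these cells have ranks at least as far from $\mu$ as $\rho(e)$ is. Hence
$$(\rho(e)-\mu)^2\le m^2/6.$$

Compute $\rho(e)=\sum_wM_{w,0}(e)$. If it equals $t$ we are done. Otherwise $e$ replaces $e^-$ or $e^+$, leaving at most $m/2+m/\sqrt6<0.91m$ live cells. There are $O(\log d)$ rounds. Each takes $O(Gd^{1/2}+d^{1-\beta}\log^2d)$ time, and $Gd^{1/2}=O(d^{1-\beta})$ because $\beta\le1/6$. ∎

We can therefore treat each box as a sorted list with access time $O(d^{1-\beta}\log^3d)$. The rest of this section proves Theorem 3.

**Preparing the band:** Take $d=\lfloor n^{\eta/150}\rfloor$ and $T=d^{150}\le n^\eta$. We may assume that $n$ is large, since for bounded $n$ we can recompute $Q_n$. Let $F(r)$ count the ordered pairs $(i,j)$ in the current sample with $x_i-x_j\le r$, including those with $i=j$. With $K$ as in (4),
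$$r\ge Q_n\iff F(r)\ge K. \tag{9}$$

Take a copy of the sample, set aside $n\bmod T$ observations, and sort the remaining $n'$ into an array $y$. Let $Z=(y_i-y_{n'+1-j})$, and let $F_0(r)$ count its entries not exceeding $r$. We will use this copy until at most $2T$ updates have occurred since it was taken. Adding or replacing an observation affects at most $2n$ ordered pairs, so during that time
$$|F(r)-F_0(r)|\le6nT\quad\text{for all }r. \tag{10}$$

Let $L$ and $H$ be the values of ranks $K-6nT$ and $K+6nT$ in $Z$. These ranks exist because $K\sim5n^2/8$ and $T\le\sqrt n$. Proposition 5 finds both values in $O(n\log^2n)$ time. By (9) and (10),
$$L\le Q_n\le H,$$
and fewer than $12nT$ entries of $Z$ lie strictly between $L$ and $H$.

Partition $Z$ into *tiles* of size $T\times T$, and each tile into boxes. Say that $r$ *cuts* a tile or box if its entries satisfy $\min\le r<\max$. Along a diagonal of the grid of tiles, the maximum of one tile is at most the minimum of the next. Thus $r$ cuts at most one tile per diagonal, and at most $2n/T$ tiles altogether. Likewise it cuts at most $2n/d$ boxes.

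Call a tile *active* if $\min<H$ and $\max>L$. An active tile is cut by $L$, or satisfies $\min<H\le\max$, or has all its entries strictly between $L$ and $H$. The first two kinds number at most $2n/T$ each, by the diagonal argument. The third kind numbers at most $12nT/T^2$. There are therefore at most $16n/T$ active tiles.

The active tiles are consecutive within each row of tiles, and we find them by binary search. Apply Proposition 6 to each of them. The whole preparation takes time
$$O(n\log^2n+nTd^{-\beta}), \tag{11}$$
which also bounds its storage. Every box cut by a number in $[L,H)$ lies in an active tile.

**Testing a trial value:** We next decide whether $r\ge Q_n$. This is immediate unless $L\le r<H$. In that case, binary searches in each row of boxes locate the boxes entirely $\le r$ and those cut by $r$. A further binary search in each cut box, using Proposition 6, counts its entries $\le r$. This gives $F_0(r)$ in $O(nd^{-\beta}\log^4n)$ time.

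Let $I$ be the multiset of values set aside or inserted since the copy was taken, and let $R$ be the multiset of values removed. Both have $O(T)$ elements, and we sort them at each update. The current sample is the multiset $y+I-R$.

The number of pairs $(u,v)\in U\times U'$ with $u-v\le r$ is additive in each of the multisets $U$ and $U'$. Hence $F(r)-F_0(r)$ is a signed sum of eight such counts, each having $I$ or $R$ as one argument. Binary searches evaluate them in $O(T\log n)$ time. By (9), the test takes time
$$\pi=O(nd^{-\beta}\log^4n+T\log n).$$

**Finding the new value:** First apply Proposition 5, with $q=Q_n$, to the following implicit sorted lists:

(a) the single value $L$;

(b) for each row of boxes, the minima of its boxes;

(c) for each $v\in I$, the differences $v-y$, $y-v$ and $v-I$, each in increasing order.

There are $O(n/d+T)$ lists, with constant access time. We obtain $r^-<Q_n\le r^+$. If $r^-<L$, then $L\ge Q_n$ by (a), and we return $L$.

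Otherwise $L\le r^-<H$, so all boxes cut by $r^-$ have been prepared. Apply Proposition 5 to these boxes, and let $r^*$ be their smallest entry not below $Q_n$. We return $\min(r^+,r^*)$.

To see that this is correct, note that both numbers are at least $Q_n$. If $r^+\ne Q_n$, then $Q_n$ appears in none of the lists (a)–(c). It is a difference of two members of $y+I$, so by (c) it must be an entry of $Z$. By (b), the minimum of its box is strictly below $Q_n$, and hence at most $r^-$. The maximum of that box is at least $Q_n>r^-$. The box is therefore cut by $r^-$, and $r^*=Q_n$.

The two searches together take time
$$O(nd^{-\beta}\log^5n+T\log^2n). \tag{12}$$

**Renewing the copy:** We use standard global rebuilding (Overmars 1983). Divide the updates into periods of length $T$. During each period, prepare the band for the sample as it stood at the start of that period, spreading the work (11) evenly over the $T$ updates. Use the result during the next period. The first period uses the initial preparation, so no copy is used after more than $2T$ updates.

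The frozen sample is kept in a second array. At the start of a period we bring it up to date by replaying the last $T$ replacements, in $O(T)$ time. At most two prepared bands are stored at once.

Rebuilding thus adds $O(nT^{-1}\log^2n+nd^{-\beta}+T)$ time to each update, which is within (12). Since $d=\Theta(n^{\eta/150})$ and $T\le\sqrt n$, the bound (12) is $O(n^{1-c\eta})$ with $c=\beta/200$. By (11), the set-up time and the storage are $O(n^{1+\eta})$. This proves Theorem 3. ∎

## 5. COMPUTATION TIMES

We finally check that the time in Theorems 1 and 2 cannot be lowered on unsorted real data. Bounds of this kind for selection among pairwise sums go back to Johnson and Kashdan (1978). The following argument covers both estimators.

**Proposition 7.** *For $n$ a multiple of 20, any algebraic computation tree for $S_n$ or $Q_n$ has depth $\Omega(n\log n)$.*

*Proof.* Let $n=20m$. By Ben-Or (1983), deciding membership in a subset of $\mathbb R^m$ with $N$ connected components requires depth $\Omega(\log N-m)$. Deciding whether $t_1,\dots,t_m\in[1,m]$ are all integers therefore requires depth $\Omega(m\log m)$. Let $\nu$ be the number of integers among them.

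Call two points *close* if their distance is at most $3m$. Start with the points $t_i$ and the two grids $3m+j$ and $-3m+j$, for $1\le j\le m$. Each $t_i$ is close to $m+1$ grid points if it is an integer, and to $m$ otherwise. These $3m$ points thus contain $3\binom m2+m^2+\nu$ close pairs.

For $Q_n$, add $17m$ fixed points far away that contain exactly
$$\tbinom{10m+1}2-3\tbinom m2-m^2-m$$
close pairs. This number is positive and less than $\binom{17m}2$. Writing it as $\binom u2+v$ with $0\le v<u$, we can realize it by a tight cluster of $u$ distinct points, one point close to exactly $v$ of them, and isolated points. Then $Q_n\le3m$ if and only if $\nu=m$.

For $S_n$, add instead $8m$ copies of $1$, $2m$ copies of $-5m$, and $7m$ isolated points. Counting the point itself, each copy of $1$ is close to $10m+1$ points, and each point of the left grid to at least $11m$. Each $t_i$ is close to $10m+1$ points if it is an integer, and to $10m$ otherwise. All other points are close to at most $10m$. Since $h=10m+1$, exactly $9m+\nu$ of the numbers $r_i$ are at most $3m$. Again $S_n\le3m$ if and only if $\nu=m$. ∎

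Theorems 1 and 2 thus attain the optimal order of time and of working storage simultaneously. Table 1 compares the bounds for $Q_n$.

Table 1: Worst-case bounds for exact $Q_n$. An update in the first three rows consists of keeping the array sorted and recomputing.

| Method | First value | Each update | Storage besides the data |
|---|---|---|---|
| Croux and Rousseeuw (1992) | $O(n\log n)$ | $O(n\log n)$ | $O(n)$ |
| Cafaro et al. (2021) | $O(n\log n)$ | $O(n)$ | $O(n)$ |
| Theorem 2 | $O(n\log n)$ | $O(n)$ | $O(1)$ |
| Theorem 3 | $O(n^{1+\eta})$ | $O(n^{1-c\eta})$ | $O(n^{1+\eta})$ |

These bounds are asymptotic, and we have not implemented the algorithms. In Theorem 3 the constant $c$ is very small and the hidden constants are very large, so no gain should be expected at practical sample sizes. We leave open whether $S_n$ can also be updated in $O(n^{1-\varepsilon})$ time.
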